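# A Short Proof of Sample-Complexity Bounds in Stochastic Optimization with Bounded Inflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample-average approximation replaces the distribution in a stochastic program by finitely many samples from it. We study two-stage programs with a finite first-stage set $X$, nonnegative costs, an empty first-stage action, and inflation factor $\lambda$. For $\epsilon\in(0,1]$, Baveja et al. (2023) showed that $O(\ln(|X|/\delta)\max[\lambda^2/\epsilon^2,\lambda/\epsilon^3])$ samples make an exact minimizer of the sampled problem a $(1+\epsilon)$-approximation with probability at least $1-\delta$. We give a half-page proof that uses one random variable per action, Markov's inequality, and a union bound. The proof yields the stronger bound $\lceil 32(\lambda/\epsilon^2)\ln(|X|/\delta)\rceil$. A separate argument shows that this is optimal in the worst case, up to a constant factor, when $\lambda\ge2$, $\epsilon\le1/4$, $\delta\le1/8$, and $|X|\ge3$.

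**Keywords:** two-stage stochastic programs • sample-average approximation • sample complexity

## 1. Introduction

A planner often has to commit resources before learning the demand that they must serve. Stochastic programming, which originates with Beale (1955) and Dantzig (1955), treats that demand as random and asks for a plan of small expected cost. Birge and Louveaux (2011) and Shapiro et al. (2014) give textbook accounts.

Facility location is a typical example. Facilities can be opened cheaply before the clients are known, or at a premium afterward. If the planner can only draw samples from the distribution of the clients, the obvious strategy is to optimize against those samples. This paper gives a short analysis of how many are needed when the premium is bounded.

### 1.1. Two-Stage Stochastic Program

Let $X$ be a finite set of first-stage actions, and let the scenario $\omega\in\Omega$ have distribution $\pi$. Action $x$ costs $c(x)$ at once, and its best completion in scenario $\omega$ costs a further $q(x,\omega)$. The problem is

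$$\min_{x\in X} f(x),\qquad f(x)=\mathsf E[F(x,\omega)],\qquad F(x,\omega)=c(x)+q(x,\omega). \tag{1}$$

As usual, all costs and their expectations are taken to be finite. The *sample-average approximation* (SAA) method draws $\omega_1,\dots,\omega_N$ independently from $\pi$ and minimizes

$$\hat f(x)=\frac1N\sum_{i=1}^N F(x,\omega_i). \tag{2}$$

Throughout, $x^*$ is a fixed minimizer of $f$. An action $x$ is an *$\alpha$-approximate minimizer* of $f$ if $f(x)\le\alpha f(x^*)$.

## 2. Related Work and an Example

Kleywegt et al. (2002) analyze SAA over a general finite set, with a sample size that depends on the variability of the costs. For a class of two-stage linear programs with bounded inflation, Shmoys and Swamy (2004) and Nemirovski and Shapiro (2006) show that polynomially many samples give a small relative error.

Charikar et al. (2005) introduce the model used here and prove that $O((\lambda^2/\epsilon^4)\ln|X|\ln(1/\delta))$ samples suffice. They divide the scenarios into "high" and "low" ones and treat the two classes separately. Baveja et al. (2023) refine this analysis to obtain Theorem 1 below. Theirs is the only earlier proof of that theorem known to us.

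As an example, consider stochastic Steiner forest (Gupta and Kumar 2009) on a connected graph with edge set $E$. A first-stage action is a set of edges, a scenario lists the vertex pairs to be connected, and edges bought late cost $\lambda$ times as much. Here $|X|=2^{|E|}$, and for $\epsilon\le1$ our proof shows that $O((\lambda/\epsilon^2)(|E|+\ln(1/\delta)))$ scenarios suffice. This saves a factor of order $\max[\lambda,1/\epsilon]$ over Theorem 1.

## 3. Main Results

We make the same three assumptions as Charikar et al. (2005) and Baveja et al. (2023). Each is required for all $x\in X$ and $\omega\in\Omega$.

**Property 1** (Nonnegativity). *Both $c(x)$ and $q(x,\omega)$ are nonnegative.*

**Property 2** (Empty First-Stage Action). *A distinguished action $0\in X$ satisfies $c(0)=0$ and $q(x,\omega)\le q(0,\omega)$.*

**Property 3** (Bounded Inflation Factor). *For a fixed $\lambda\ge1$, we have $q(0,\omega)\le q(x,\omega)+\lambda c(x)$.*

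The result to be reproved is theorem 2 of Baveja et al. (2023). The range of $\epsilon$ is implicit there, and we return to it in Section 5.1.

**Theorem 1** (Baveja et al. 2023). *For some absolute constant $K_1$, the following is true whenever $X$ is finite, Properties 1–3 hold, $\epsilon\in(0,1]$, and $\delta\in(0,1)$. If*

$$N=\left\lceil K_1\ln\frac{|X|}{\delta}\cdot\max\left[\frac{\lambda^2}{\epsilon^2},\frac{\lambda}{\epsilon^3}\right]\right\rceil,$$

*then with probability at least $1-\delta$, every exact minimizer of $\hat f$ is a $(1+\epsilon)$-approximate minimizer of $f$.*

We prove the following stronger statement.

**Theorem 2.** *Let $X$ be finite, let Properties 1–3 hold, and let $\epsilon>0$ and $\delta\in(0,1)$. If*

$$N\ge 8\lambda\left(1+\frac1\epsilon\right)^2\ln\frac{|X|}{\delta},$$

*then with probability at least $1-\delta$, every exact minimizer of $\hat f$ is a $(1+\epsilon)$-approximate minimizer of $f$.*

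For $\epsilon\le1$ we have $8\lambda(1+1/\epsilon)^2\le32\lambda/\epsilon^2\le32\lambda^2/\epsilon^2$. Hence Theorem 2 implies Theorem 1 with $K_1=32$.

### 3.1. Tightness of the Sample Complexity

Shmoys and Swamy (2006) show that $\Omega(\lambda)$ samples are needed in the black-box model, and Canetti et al. (1995) prove an $\Omega(\epsilon^{-2}\ln(1/\delta))$ bound for estimating a mean. The next result matches Theorem 2 in all four parameters. It plays no part in the proof of Theorems 1 and 2.

**Proposition 1.** *Let $\lambda\ge2$, $\epsilon\in(0,1/4]$, and $\delta\in(0,1/8]$. For each size $|X|\ge3$, there are costs satisfying Properties 1–3 for which the following holds. Suppose a possibly randomized algorithm draws a fixed number $N$ of samples and, for every $\pi$, returns a $(1+\epsilon)$-approximate minimizer of $f$ with probability at least $1-\delta$. Then*

$$N\ge\frac{\lambda}{110\,\epsilon^2}\ln\frac{|X|}{\delta}.$$

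Baveja et al. (2023, section 7) conjecture that order $(\lambda/\epsilon^2)\ln(1/\delta)$ samples are both sufficient and necessary. In the parameter range of Proposition 1, this is therefore true for each fixed $|X|$. When $|X|$ may grow, $\ln(1/\delta)$ must be replaced by $\ln(|X|/\delta)$.

## 4. Preliminaries and Main Techniques

Besides Markov's inequality and the union bound, the proof of Theorem 2 needs only

$$e^{-u}\le1-u+u^2\qquad\text{for }|u|\le1. \tag{3}$$

This holds because the terms of degree at least two in the exponential series sum to at most $u^2\sum_{k\ge2}1/k!\le u^2$.

Our outline is that of Kleywegt et al. (2002): compare each poor action $x$ with $x^*$ on the same samples, bound an exponential moment of the difference, and take a union bound. Baveja et al. (2023, section 3.1) consider this route. They note that $|q(x,\omega)-q(x^*,\omega)|\le\lambda(c(x)+c(x^*))$, but leave open how to avoid the resulting dependence on $\max_x c(x)$. Their proof instead uses two cost thresholds, a reduction to extremal three-point distributions, and three separate tail estimates.

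The dependence disappears if the difference is measured in units of $f(x)$, the cost of the *competing* action. An expensive action may fluctuate more against $x^*$, but it also has proportionally further to go before it looks optimal. No threshold is needed either. However large $q(0,\omega)$ is, the costs of both actions stay close to it, so it cancels from their difference.

Measuring deviations relative to a candidate's own mean is a familiar device in learning theory (see, e.g., Haussler 1992), and the exponential-moment step below is the standard one behind Bernstein's inequality. Our contribution is the observation that Properties 1–3 supply the bounds these methods need.

## 5. Proof of Theorem 2

**Proof of Theorem 2.** Put $\eta=\epsilon/(1+\epsilon)$, so that $N\ge(8\lambda/\eta^2)\ln(|X|/\delta)$. Call an action $x$ *bad* if $f(x)>(1+\epsilon)f(x^*)$. Fix a bad $x$. Then $f(x)>0$, and we may define

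$$Y(\omega)=\frac{F(x,\omega)-F(x^*,\omega)}{f(x)},\qquad\text{which has mean}\qquad \mathsf E[Y]=1-\frac{f(x^*)}{f(x)}>\eta. \tag{4}$$

For each $y\in\{x,x^*\}$, Properties 2 and 3 give

$$-(\lambda-1)\,c(y)\le F(y,\omega)-q(0,\omega)\le c(y),$$

and Property 1 gives $c(y)\le f(y)\le f(x)$. So for both choices of $y$, the middle expression lies in the interval $[-(\lambda-1)f(x),\,f(x)]$, which has length $\lambda f(x)$. Hence $|Y|\le\lambda$. Because $F\ge0$, it follows that

$$\mathsf E[Y^2]\le\lambda\,\mathsf E|Y|\le\lambda\cdot\frac{f(x)+f(x^*)}{f(x)}\le2\lambda. \tag{5}$$

Let $t=\eta/(4\lambda)$. Then $|tY|\le1$, so (3), (4), and (5) yield

$$\mathsf E[e^{-tY}]\le1-t\eta+2\lambda t^2=1-\frac{\eta^2}{8\lambda}.$$

If $x$ minimizes $\hat f$, then $\hat f(x)\le\hat f(x^*)$, that is, $\sum_iY(\omega_i)\le0$. By Markov's inequality and the independence of the samples,

$$\Pr[x\text{ minimizes }\hat f\,]\le\Pr\left[e^{-t\sum_iY(\omega_i)}\ge1\right]\le\left(\mathsf E[e^{-tY}]\right)^N\le e^{-N\eta^2/(8\lambda)}\le\frac{\delta}{|X|}.$$

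There are at most $|X|$ bad actions, so with probability at least $1-\delta$ none of them minimizes $\hat f$. □

### 5.1. A Remark on $\epsilon$

Theorem 2 gives Theorem 1 on any bounded range $0<\epsilon\le\epsilon_0$, with $K_1=8(1+\epsilon_0)^2$. No single constant works for all $\epsilon>0$, so bounding $\epsilon$ in Theorem 1 loses nothing.

To see this, take $X=\Omega=\{0,1\}$, $\lambda=2$, $c(x)=x$, $q(x,\omega)=2\omega(1-x)$, $\Pr[\omega=1]=2\delta$, and $\epsilon=1/(8\delta)$. Then $f(0)=4\delta$ and $f(1)=1$, so action $1$ is bad when $\delta<1/8$. For any fixed $K_1$ and small enough $\delta$, the formula in Theorem 1 gives $N=1$. SAA then selects action $1$ with probability $2\delta>\delta$.

## 6. Proof of Proposition 1

We hide one slightly better action among many, and make only a $2/\lambda$ fraction of the samples informative. The rest is a standard change of measure (see, e.g., Tsybakov 2009, chapter 2).

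**Proof of Proposition 1.** Write $X=\{0,1,\dots,m\}$ with $m\ge2$, and let $\Omega=\{\bot\}\cup\{0,1\}^m$. Set $q(x,\bot)=0$ for all $x$. For $1\le j\le m$ and $b\in\{0,1\}^m$, set

$$c(0)=0,\qquad c(j)=1,\qquad q(0,b)=\lambda,\qquad q(j,b)=\lambda b_j.$$

These costs satisfy Properties 1–3.

Let $p=2/\lambda$. For $1\le j\le m$, let $\pi_j$ output $\bot$ with probability $1-p$. Otherwise it outputs $m$ independent bits, of which bit $j$ has mean $1/2-\epsilon$ and the others have mean $1/2$. Under $\pi_j$ we have $f(j)=2-2\epsilon$ and $f(x)=2$ for all $x\ne j$. Since $(1+\epsilon)(2-2\epsilon)<2$, the algorithm must return $j$ with probability at least $1-\delta$ under $\pi_j$.

In particular, under $\pi_1$ some $j\in\{2,\dots,m\}$ is returned with probability at most $\delta/(m-1)$. Fix this $j$, and let $a\in[0,1]$ be the conditional probability of returning it given the samples. The distributions $\pi_1$ and $\pi_j$ have the same support, on which we define $L=\prod_{i=1}^N\pi_j(\omega_i)/\pi_1(\omega_i)$. With expectations taken under $\pi_1$, the probability of returning $j$ under $\pi_j$ equals $\mathsf E[aL]$. The Cauchy–Schwarz inequality and $a^2\le a$ give

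$$\frac14\le(1-\delta)^2\le(\mathsf E[aL])^2\le\mathsf E[a]\,\mathsf E[L^2]\le\frac{\delta}{m-1}\left(\sum_\omega\frac{\pi_j(\omega)^2}{\pi_1(\omega)}\right)^N. \tag{6}$$

The part of the last sum that ranges over $\{0,1\}^m$ factors over the bits. Bit $j$ contributes $1+4\epsilon^2$, bit $1$ contributes $1/(1-4\epsilon^2)$, and every other bit contributes $1$. Since $\epsilon\le1/4$,

$$\sum_\omega\frac{\pi_j(\omega)^2}{\pi_1(\omega)}=1-p+p\,\frac{1+4\epsilon^2}{1-4\epsilon^2}=1+\frac{16\epsilon^2}{\lambda(1-4\epsilon^2)}\le e^{22\epsilon^2/\lambda}.$$

Thus (6) implies $22N\epsilon^2/\lambda\ge\ln r$, where $r=(m-1)/(4\delta)\ge2$. Finally, $|X|/\delta=(m+1)/\delta\le12r\le r^5$, so $\ln r\ge\frac15\ln(|X|/\delta)$. □

## 7. Conclusion

Under Properties 1–3, the cost difference between a bad action and an optimal one, divided by the bad action's expected cost, is bounded by $\lambda$ and has second moment at most $2\lambda$. One exponential-moment estimate then proves the theorem of Baveja et al. (2023), with a sample size that is optimal up to a constant factor in the range of Proposition 1.

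Our theorems concern exact minimizers over a finite set $X$. The question of Baveja et al. (2023) about the sample complexity on continuous domains is not addressed here.

## References

Baveja A, Chavan A, Nikiforov A, Srinivasan A, Xu P (2023) Improved sample-complexity bounds in stochastic optimization. *Oper. Res.*, published online October 17, https://doi.org/10.1287/opre.2018.0340.

Beale EML (1955) On minimizing a convex function subject to linear inequalities. *J. Roy. Statist. Soc. B* 17(2):173–184.

Birge JR, Louveaux F (2011) *Introduction to Stochastic Programming*, 2nd ed. (Springer, New York).

Canetti R, Even G, Goldreich O (1995) Lower bounds for sampling algorithms for estimating the average. *Inform. Processing Lett.* 53(1):17–25.

Charikar M, Chekuri C, Pál M (2005) Sampling bounds for stochastic optimization. *Approximation, Randomization and Combinatorial Optimization. Algorithms and Techniques* (Springer, Berlin), 257–269.

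Dantzig GB (1955) Linear programming under uncertainty. *Management Sci.* 1(3–4):197–206.

Gupta A, Kumar A (2009) A constant-factor approximation for stochastic Steiner forest. *Proc. 41st Annual ACM Sympos. Theory Comput.* (ACM, New York), 659–668.

Haussler D (1992) Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Inform. Comput.* 100(1):78–150.

Kleywegt AJ, Shapiro A, Homem-de-Mello T (2002) The sample average approximation method for stochastic discrete optimization. *SIAM J. Optim.* 12(2):479–502.

Nemirovski A, Shapiro A (2006) On complexity of Shmoys–Swamy class of two-stage linear stochastic programming problems. Preprint, https://optimization-online.org/2006/07/1434/.

Shapiro A, Dentcheva D, Ruszczyński A (2014) *Lectures on Stochastic Programming: Modeling and Theory*, 2nd ed. (SIAM, Philadelphia).

Shmoys DB, Swamy C (2004) The sample average approximation method for 2-stage stochastic optimization. Manuscript, revised 2008, https://math.uwaterloo.ca/~cswamy/papers/SAAproof.pdf.

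Shmoys DB, Swamy C (2006) An approximation scheme for stochastic linear programming and its application to stochastic integer programs. *J. ACM* 53(6):978–1012.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer, New York).
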